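# FreshProbe: Exact Regret and Stability Limits for Age-of-Information Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study age-of-information bandits, in which updates are sent over one of $K$ channels with unknown success probabilities $\mu_k$, and each slot costs a nondecreasing function of the age of the receiver's information. The cost is linear for status updates and exponential for remote estimation of an unstable plant. We determine when learning is possible and its exact asymptotic price. If the cost grows like $\beta^{\text{age}}$, a scheduler that knows the channels needs $\beta\min_k(1-\mu_k)<1$. For a learner with no preferred channel, the minimum must be replaced by the geometric mean. UCB and Thompson sampling fail as soon as $\beta\max_k(1-\mu_k)>1$. Wherever learning is possible, the optimal regret is the Lai–Robbins bound multiplied by the cost of losing a packet in the freshest state. A single opportunistic algorithm, FreshProbe, attains both limits without knowing the cost function.

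## 1 Introduction

A learner that has to try inferior actions can often choose when to try them. This is the basis of opportunistic learning [Wu et al., 2018; Guo et al., 2019]. There, the regret of each slot is scaled by an observed *variation factor*, and exploration is moved to the slots where that factor is small. We carry this idea to a problem in which no such factor is given, but one is generated by the learner's own failures. Two applications lead to it.

**Motivating scenario 1: status updates.** A sensor reports to a monitor over one of several unreliable channels. Performance is measured by the age of the latest delivered report [Kaul et al., 2012]. A packet lost just after a delivery does little harm, whereas a packet lost after a long outage keeps a very old report in use.

**Motivating scenario 2: remote estimation.** A sensor runs a steady-state Kalman filter for a linear plant with transition matrix $\Phi$ and noise covariance $\Sigma\succ0$, and transmits its estimate. If $P$ is the sensor's error covariance, the receiver's mean squared error at age $a$ is
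$$
f(a)=\operatorname{trace}\Big(\Phi^aP(\Phi^a)^\top+\sum_{i<a}\Phi^i\Sigma(\Phi^i)^\top\Big).\tag{1}
$$
For an unstable plant with spectral radius $\rho$, a channel with success probability $\mu$ keeps the expected error bounded exactly when $\rho^2(1-\mu)<1$ [Schenato, 2008; see also Sinopoli et al., 2004].

**Age-of-information bandits.** In both scenarios the success probabilities may have to be learned. For linear cost, Fatale et al. [2022] proved logarithmic upper and lower bounds on the regret, with different coefficients. They also proposed policies that use the current age, and supported them by simulation. To our knowledge, two basic questions have remained open. What is the optimal regret when the age can be used? And what becomes of the stability threshold when the channels are unknown?

**Contributions.** We answer both questions, for general age penalties and any number of identical sources.

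- We propose FreshProbe and prove that its regret coefficient is optimal (Theorems 1 and 2). For one source with linear cost, the optimal regret is
$$
\frac{1+o(1)}{\mu_\star}\sum_{k\ne\star}\frac{\mu_\star-\mu_k}{\mathrm{kl}(\mu_k,\mu_\star)}\,\log T,
$$
where $\star$ is the best channel.
- We find all maximal stability regions, up to their boundaries (Theorems 1 and 3). They are the sets $\beta\prod_k(1-\mu_k)^{w_k}<1$, where $w$ is a probability vector.
- We show that UCB, KL-UCB and Thompson sampling have exponentially growing expected cost if even one channel has $\beta(1-\mu_k)>1$ (Theorem 4).

## 2 Related Work

The closest work is that of Fatale et al. [2022]. Later papers treat correlated channels [Juneja et al., 2021], decentralized sources [Prasad et al., 2021] and non-stationary channels [Wang et al., 2026]. Atay et al. [2021] obtain bounded regret when packets arrive at random, by probing while there is nothing to send. Stahlbuhk et al. [2021] use empty periods in the same way for queues, and also guard against settling on a destabilizing server. In our model a fresh packet is always available, so no slot is free.

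Leong et al. [2023] posed the channel selection problem for remote estimation. They gave stability statements and regret bounds for several bandit rules, including Thompson sampling. Theorems 3 and 4 limit the scope of any such statement. When the expectation covers the whole learning process, the existence of one stabilizing channel does not suffice.

Our starting point is the AdaLinUCB algorithm of Guo et al. [2019]. From it we take the principle of exploring at a low variation factor, and the separate analysis of low and high slots. Yang et al. [2024] use state-dependent exploration in bandits with abandonment. Charging each action its effect on future cost is classical in adaptive control [Burnetas and Katehakis, 1997].

Other ingredients also have precedents. Our exploration test is a generalized likelihood ratio test, as in Garivier and Kaufmann [2016] and Degenne et al. [2020]. The weights in Theorem 3 parallel those in the ruin bounds of Riou et al. [2022] for survival bandits. Theorem 4 rests on the tendency of efficient algorithms to stay with a wrong arm, studied by Fan and Glynn [2021]. The main new ingredient is a duality argument that converts the evidence for a channel into the length of outage for which it should be trusted.

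## 3 System Model

We write $\mathrm{kl}(p,q)$ for the Bernoulli relative entropy and $\langle\cdot,\cdot\rangle$ for the inner product. Logarithms are natural.

There are $M\ge1$ sources and $K\ge2$ channels. In slot $t$ the learner sends a fresh update of one source over a channel $a_t$. Given the past, the update is delivered with probability $\mu_{a_t}\in(0,1)$, and the learner sees the outcome. We assume that the best channel $\star$ is unique, and set
$$
\Delta_k=\mu_\star-\mu_k,\qquad z_k=-\log(1-\mu_k),\qquad C_{\mathrm{LR}}=\sum_{k\ne\star}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_\star)}.
$$

The age of a source is the number of slots since its latest delivery. A source of age $a$ costs $f(a)$. The *penalty* $f$ is nonnegative, nondecreasing and nonconstant, and has a finite growth rate
$$
\beta=\lim_{a\to\infty}f(a)^{1/a}\ge1 .
$$
Polynomial penalties have $\beta=1$. The penalty (1) has $\beta=\max\{1,\rho^2\}$.

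Let $x_i(t)$ be the time elapsed, at the end of slot $t$, since the $i$-th most recent delivery. We regard the slots $t\le0$ as successful. Thus $x(t)=(x_1(t),\dots,x_M(t))$ and the source ages start from the *freshest state*
$$
x^\circ=(0,1,\dots,M-1).
$$
The $i$-th smallest source age is at least $x_i(t)$, with equality if the oldest source is always served. Outcomes do not depend on the source. We may therefore assume that the oldest source is served, so that only the channel is to be chosen.

The cost of slot $t$ is $c_t=\sum_i f(x_i(t))$. Let $c_t^\star$ be the cost of the oracle that always uses $\star$. A policy is *stable* if $\sup_t\mathbb E c_t<\infty$. Its regret is
$$
R(T)=\sum_{t=1}^T\big(\mathbb Ec_t-\mathbb Ec_t^\star\big).
$$

This is an opportunistic bandit problem. Define
$$
\lambda_u(x)=\sum_{j=0}^{M-1}\mathbb P\{\mathrm{Bin}(u,\mu_\star)=j\}\,\big[f(x_{M-j}+u+1)-f(u)\big],\qquad L(x)=\sum_{u\ge0}\lambda_u(x).
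$$

**Lemma 1.** *For every policy and every $t$,*
$$
\mathbb Ec_t-\mathbb Ec_t^\star=\sum_{s=1}^t\mathbb E\big[\Delta_{a_s}\,\lambda_{t-s}(x(s-1))\big].
$$

The proof is in Appendix A. Up to truncation at the horizon, the variation factor of slot $s$ is thus $L(x(s-1))$. Each $\lambda_u$ is nonnegative and nondecreasing in $x$, so the smallest factor is
$$
L_{\min}=L(x^\circ)>0.
$$
We write $\bar L$ for the mean of $L$ in the oracle's steady state.

## 4 The FreshProbe Algorithm

FreshProbe divides time into *cycles*. A new cycle starts whenever the state is $x^\circ$, that is, whenever $x_M=M-1$. Each cycle has up to three phases.

- Its first slot is a *probe*. Only probes are used for learning.
- It then uses the *leader*, the empirically best channel.
- If the oldest age becomes too large, it rotates through the channels until the cycle ends.

The rotation has frequencies $w=(w_1,\dots,w_K)$, a probability vector that is uniform by default. Its $j$-th term $\sigma_j$ is a channel maximizing $jw_k-\#\{i<j:\sigma_i=k\}$.

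At the start of cycle $n$, let $S_k$ and $F_k$ be the numbers of successful and failed probes of channel $k$. Put $N_k=S_k+F_k$ and $\hat\mu_k=S_k/N_k$, and let $\ell$ be the leader. The evidence that $\ell$ is better than $k$ is
$$
W_k=\inf_{0<q\le q'<1}\big\{N_\ell\,\mathrm{kl}(\hat\mu_\ell,q)+N_k\,\mathrm{kl}(\hat\mu_k,q')\big\}.
$$
It is compared with $\gamma_n=\log n+(\log n)^{2/3}$.

To decide how long to stay with the leader, let
$$
\Lambda(S,F)=S\log\frac{S+F}{S}+F\log\frac{S+F}{F},\qquad F_k(m)=F_k+m\big(\mathbf 1\{k=\ell\}-w_k\big),
$$
where a term with zero coefficient is zero. Define
$$
D(m)=\sum_k\big[\Lambda(S_k,F_k(m))-\Lambda(S_k,F_k)\big].\tag{2}
$$
If $w_\ell<1$, then $D$ is concave and continuous on the compact interval $\{m\ge0:F_k(m)\ge0\text{ for all }k\}$. Let $m^\circ$ be a maximizer. If $w_\ell=1$, put $m^\circ=\infty$.

> **Algorithm 1: FreshProbe.** Inputs: $K$, $M$, $w$. For cycles $n=1,2,\dots$:
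>
> 1. If $n\le K$, set $p=\ell=n$ and $m=0$, and go to step 5.
> 2. Choose $\ell\in\arg\max_k\hat\mu_k$. Let $\mathcal A=\{k\ne\ell:W_k<\gamma_n\}$.
> 3. If $\mathcal A$ is empty, call the cycle *settled*. Set $p=\ell$ and $m=\lceil m^\circ\rceil$.
> 4. Otherwise, let $p$ minimize $N_k$ over $\mathcal A\cup\{\ell\}$. Set $m=\big\lceil\sqrt{\min\{N_p,\gamma_n\}}\,\big\rceil$.
> 5. Use channel $p$ for one slot, and update $S_p$ or $F_p$.
> 6. While $M-1<x_M<M+m$, use channel $\ell$.
> 7. If $x_M=M+m$, use $\sigma_1,\sigma_2,\dots$ until $x_M=M-1$.

We call $m$ the *patience*. The algorithm uses neither $f$ nor $\beta$.

Steps 5 and 6 are the opportunistic rule. Step 7 is needed because the variation factor is unbounded and depends on past decisions. Too little patience abandons the best channel during ordinary outages, while too much lets a rare wrong leader dominate the expected cost. We will see that (2) controls both errors through one inequality.

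## 5 Performance Analysis

We make no assumptions beyond those of Section 3. For a penalty $f$ and a probability vector $w$, let $\mathcal M_w$ be the set of instances $\mu$ that satisfy
$$
\beta\prod_{k}(1-\mu_k)^{w_k}<1,\qquad\text{equivalently}\qquad\langle w,z\rangle>\log\beta .
$$
If $\beta=1$, as for linear cost, then $\mathcal M_w$ contains every instance.

### 5.1 Regret Bound of FreshProbe

**Theorem 1.** *For every penalty $f$ and every $\mu\in\mathcal M_w$, FreshProbe with input $w$ is stable, and*
$$
\limsup_{T\to\infty}\frac{R(T)}{\log T}\le L_{\min}\,C_{\mathrm{LR}}.
$$

*Proof sketch.* We treat the probes and the other slots separately. Each probe has variation factor $L_{\min}$. A channel $k\ne\star$ receives at most $(1+o(1))\log T/\mathrm{kl}(\mu_k,\mu_\star)$ probes in expectation.

The cost of the rest of a cycle is governed by $\exp\{m(\langle w,z\rangle-z_\ell)\}$, whether or not the leader is correct. The negative log-likelihood is convex in $z$, and $m^\circ$ is a Lagrange multiplier for the hypothesis $\langle w,z\rangle\ge z_\ell$. In a settled cycle, this bounds the exponential by a constant times $e^{-\gamma_n}$ times a likelihood ratio. As a result, all slots other than probes cost only $O(1)$ in total. Appendix B gives the full proof.

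**Remark 1.** For linear cost,
$$
L_{\min}=\frac{M(M+1)}{2\mu_\star},\qquad \bar L=\frac{L_{\min}}{\mu_\star}.
$$
For $M=1$ and $f(a)=\beta^a$ with $\beta>1$,
$$
L_{\min}=\frac{\beta-1}{1-\beta(1-\mu_\star)},\qquad \bar L=\frac{L_{\min}}{1-\beta(1-\mu_\star)}.
$$
In both cases $\bar L/L_{\min}$ can be arbitrarily large.

### 5.2 Matching Lower Bounds

In this subsection the policy may be randomized and may know $f$.

**Theorem 2.** *Suppose a policy has $R(T)=o(T^\alpha)$ for every $\alpha>0$ and every instance in $\mathcal M_w$. Then, for every $\mu\in\mathcal M_w$,*
$$
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ge L_{\min}\,C_{\mathrm{LR}}.
$$
*Suppose further that $a_t$ depends only on the policy's randomness and the outcomes up to slot $t-d_t$, for a deterministic sequence $d_t\to\infty$. Then $L_{\min}$ can be replaced by $\bar L$.*

The coefficient in Theorem 1 is therefore exact. A policy that ignores recent outcomes loses at least the factor $\bar L/L_{\min}$.

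**Theorem 3.** *Fix a penalty $f$.*

1. *For every policy there is a probability vector $w$ such that, for all $\mu$,*
$$
\limsup_{t\to\infty}\frac1t\log\mathbb Ec_t\ge\log\beta-\langle w,z\rangle .
$$
2. *Suppose $\liminf_a f(a)\beta^{-a}>0$ and $\beta(1-\mu_\star)<1$. A policy with $R(T)=o(T)$ under every permutation of the entries of $\mu$ exists if and only if*
$$
\beta\Big(\prod_{k}(1-\mu_k)\Big)^{1/K}<1.
$$

Both theorems are proved in Appendix C.

**Remark 2.** By part 1, the stability region of any policy lies in the closure of some $\mathcal M_w$. FreshProbe is stable on all of $\mathcal M_w$ and has optimal regret there. Part 2 applies to the penalty (1) for every unstable plant that the oracle can track with bounded expected error.

### 5.3 Instability of Standard Algorithms

In this subsection $N_k$ and $\hat\mu_k$ refer to all past slots. An *index rule* tries each channel once and then maximizes an index lying in
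$$
\big[\hat\mu_k,\ \hat\mu_k+\sqrt{\alpha\log t/N_k}\,\big]
$$
for a constant $\alpha$. This class contains UCB1 [Auer et al., 2002] and KL-UCB [Garivier and Cappé, 2011]. It also contains every variant that shrinks their confidence bonus when the age is high.

**Theorem 4.** *Every index rule, and Thompson sampling with uniform priors, satisfies*
$$
\liminf_{t\to\infty}\frac1t\log\mathbb Ec_t\ge\log\Big(\beta\max_k(1-\mu_k)\Big).
$$

The proof is in Appendix D. In particular, shrinking the confidence bonus at high ages does not by itself give stability.

### 5.4 Discussion on Raw Measurements

In the model of Sinopoli et al. [2004], the sensor sends raw measurements, and the error is not a function of age alone. Suppose the observation matrix $H$ has full column rank and the measurement noise has covariance $V\succ0$. After a delivery, the error covariance is at most $(H^\top V^{-1}H)^{-1}$.

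The error at age $a$ is then at least (1) with $P=0$, and at most a constant times $e^{ba}$ for any $b>\log\beta$. Apply Theorem 3(1) to the first penalty and Theorem 1 to the second. It follows that this model has the same stability regions. We do not claim its exact regret coefficient.

## 6 Numerical Illustration

The following numbers evaluate our formulas for $M=1$. They are not simulation results.

**Status updates.** Take linear cost and $\mu=(0.2,0.1)$. The optimal regret coefficient is about $13.6$. A policy that ignores recent outcomes, in the sense of Theorem 2, has coefficient at least $68.1$.

**Remote estimation.** Take $\mu=(0.9,0.8,0.4)$ and $f(a)=\beta^a$.

| Scheduler | Stability threshold for $\beta$ |
|---|---|
| Oracle | $10$ |
| FreshProbe with uniform $w$ | about $4.37$ |
| UCB1, KL-UCB, Thompson sampling | at most $5/3$ |

At $\beta=2.25$, the regret of FreshProbe is asymptotically about $4.71\log T$. The expected cost of each of the three standard algorithms is at least $1.35^{\,t-o(t)}$.

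## 7 Conclusions

Age-of-information bandits have a hidden variation factor, and exploring where it is smallest gives the optimal regret. Together with a patience derived from the likelihood, this also gives the largest possible stability regions. Our regret results are asymptotic. They assume memoryless channels, identical sources and a unique best channel. Sharp finite-time bounds and channels with memory are left open.

## Appendix A: Preparatory Results

**Proof of Lemma 1.** Compare a failure with a success in slot $s$, from the state $x$, keeping all later outcomes the same. Suppose that $j$ of the next $u$ slots succeed. If $j\ge M$, the two states at time $s+u$ agree. Otherwise the two sets of ages differ in one element, which is $x_{M-j}+u+1$ after the failure and $u$ after the success. When the later slots use $\star$, the expected difference in cost is therefore $\lambda_u(x)$.

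Now consider the scheduler that follows the policy for $s$ slots and then uses $\star$. Passing from $s-1$ to $s$ lowers the success probability of slot $s$ by $\Delta_{a_s}$. It thus raises the expected cost at time $t$ by $\mathbb E[\Delta_{a_s}\lambda_{t-s}(x(s-1))]$. Sum over $s$. ∎

For the rest of this appendix and in Appendix B, fix $\mu\in\mathcal M_w$. Write $\bar z=\langle w,z\rangle$, and choose $b,b'$ with
$$
\log\beta<b<b'<\bar z\le z_\star .
$$
The letter $C$ denotes constants that may depend on $K,M,f,w,\mu,b,b'$.

We use three elementary facts.

**(F1)** Let the channels $k_1,\dots,k_u$ be specified at the start of a slot. The conditional probability that the next $u$ slots use these channels and contain fewer than $M$ successes is at most
$$
C(1+u)^M\exp\Big(-\sum_i z_{k_i}\Big).
$$
Indeed, there are at most $(1+u)^M$ such outcome patterns, and each has probability at most $\exp(Mz_\star-\sum_i z_{k_i})$.

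**(F2)** Over any $u$ consecutive terms of the rotation, the sum of $z_{\sigma_j}$ is at least $u\bar z-C$. To see this, consider the deficits $jw_k-\#\{i\le j:\sigma_i=k\}$. They sum to zero. They also exceed $-1$, because a channel is selected only when its score is positive. Hence they all lie in $(-1,K)$.

**(F3)** We have $L(x)\le Ce^{bx_M}$ and $\sup_t\mathbb Ec_t^\star<\infty$. Both follow from (F1), $f(a)\le Ce^{ba}$ and $b<z_\star$.

We may generate the probe outcomes from $K$ independent i.i.d. sequences, one per channel. Let $\hat\mu_{k,j}$ be the mean of the first $j$ terms for channel $k$. At the start of cycle $n>K$, define
$$
G_n=\sum_kN_k\,\mathrm{kl}(\hat\mu_k,\mu_k).
$$

**Lemma 2.** *For $n>K$ and $0\le s<1$,*
$$
\mathbb Ee^{sG_n}\le(5e\log n)^K(1-s)^{-2K}.
$$

*Proof.* Let $V_k=\max_{j\le n}j\,\mathrm{kl}(\hat\mu_{k,j},\mu_k)$. The self-normalized deviation inequality [Garivier and Cappé, 2011; Garivier, 2013] states that
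$$
\mathbb P\{V_k>y\}\le2e\lceil y\log n\rceil e^{-y}\qquad(y>1).
$$
Since $n\ge3$,
$$
\mathbb Ee^{sV_k}\le e+4e\log n\int_1^\infty ye^{-(1-s)y}\,dy\le\frac{5e\log n}{(1-s)^2}.
$$
The $V_k$ are independent, and $G_n\le\sum_kV_k$. ∎

**Lemma 3.** *In a settled cycle $n$ with $w_\ell<1$,*
$$
m^\circ(\bar z-z_\ell)\le G_n-\gamma_n .
$$

*Proof.* For $\zeta\in(0,\infty)^K$, let $h(\zeta)=\langle w,\zeta\rangle-\zeta_\ell$ and
$$
g(\zeta)=\sum_kN_k\,\mathrm{kl}(\hat\mu_k,1-e^{-\zeta_k})=\sum_k\big[-S_k\log(1-e^{-\zeta_k})+F_k\zeta_k-\Lambda(S_k,F_k)\big].
$$
The function $g$ is finite. It is convex because $-\log(1-e^{-y})=\sum_{i\ge1}e^{-iy}/i$.

Suppose $h(\zeta)\ge0$. Since $w_\ell<1$, some $k\ne\ell$ has $\zeta_k\ge\zeta_\ell$. The cycle is settled, so $g(\zeta)\ge W_k\ge\gamma_n$.

The function $h$ is linear and takes positive values, so Slater's condition holds for minimizing $g$ subject to $h\ge0$. Lagrange duality gives an $m\ge0$ with
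$$
\inf_\zeta\,[g(\zeta)-mh(\zeta)]\ge\gamma_n .
$$
Subtracting $mh$ changes the coefficient of $\zeta_k$ from $F_k$ to $F_k(m)$. Moreover, $\inf_{y>0}[-S\log(1-e^{-y})+Fy]$ equals $\Lambda(S,F)$ if $F\ge0$, and $-\infty$ if $F<0$. So the displayed infimum equals $D(m)$ on the domain of $D$, and $-\infty$ outside it.

It follows that $\inf_\zeta[g-m^\circ h]=D(m^\circ)\ge\gamma_n$. Evaluate at $\zeta=z$. ∎

Let $\Delta=\min_{k\ne\star}\Delta_k$ and $c_0=\Delta^2/4$. Let $\tau(\delta)$ be the least $j\ge1$ such that $|\hat\mu_{k,i}-\mu_k|\le\delta$ for all $k$ and all $i\ge j$. By Hoeffding's inequality, $\tau(\delta)$ has an exponential tail. Put $\tau=\tau(\Delta/4)$. Call a cycle $n>K$ *atypical* if $G_n\ge\gamma_n$.

**Lemma 4.** *Let $n>K$.*

1. *If $\ell\ne\star$ and the cycle is not atypical, then it is unsettled and $N_p<\tau$.*
2. *If $\ell=\star$ and the cycle is unsettled, then $N_p<\tau$ or $c_0N_p<\gamma_n$.*

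*Proof.* In case 1, the pair $(q,q')=(\mu_\ell,\mu_\star)$ shows that $W_\star\le G_n<\gamma_n$. Hence $\star\in\mathcal A$ and $N_p\le\min\{N_\ell,N_\star\}$. If this minimum were at least $\tau$, we would have $\hat\mu_\star>\hat\mu_\ell$, a contradiction.

In case 2, take $k\in\mathcal A$ and suppose $N_p\ge\tau$. Then $N_k,N_\star\ge N_p$, so $\hat\mu_\star-\hat\mu_k\ge\Delta/2$. For $q\le q'$, the numbers $\hat\mu_\star-q$ and $q'-\hat\mu_k$ sum to at least $\Delta/2$. Pinsker's inequality gives $\gamma_n>W_k\ge c_0N_p$. ∎

Let $J_n$ be the sum of $\Delta_{a_t}L(x(t-1))$ over the slots of cycle $n$ other than its probe.

**Lemma 5.** *Given the history at the start of a cycle with leader $\ell$ and patience $m$, the conditional expectation of $J_n$ is at most*
$$
C\big(\mathbf 1\{\ell\ne\star\}+e^{m(b'-z_\ell)}\big).
$$
*For $m=\infty$, the exponential is read as zero.*

*Proof.* First let $m$ be finite. Number the slots of the cycle from $1$, and let $X_t$ be the value of $x_M$ after slot $t$. Then $X_0=M-1$, and $X_t$ rises by at most one per slot. The $X_t$ slots ending at $t$ contain fewer than $M$ successes.

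Any $M$ consecutive successes end the cycle. So, from any point, its expected remaining length is at most $M(\min_k\mu_k)^{-M}\le C$.

*Leader phase.* Let $\vartheta$ be the first time in the cycle with $X_t=M+m$, and $\infty$ if there is none. For $0\le u\le m$, let $Z_u$ count the times $t\le\vartheta$ in the cycle with $X_t=M+u$.

For $u\ge1$, such a time satisfies $t\ge u+1$. The slots $t-u+1,\dots,t$ therefore all use $\ell$, and they contain fewer than $M$ successes. Apply (F1) at each possible first slot of this window, and use the bound on the expected cycle length. This gives
$$
\mathbb EZ_u\le C(1+u)^Me^{-uz_\ell}.\tag{3}
$$
For $u=0$, (3) follows directly from the length bound.

For $u\le m$ we have $e^{u(b'-z_\ell)}\le1+e^{m(b'-z_\ell)}$. Also, $\sum_u(1+u)^Me^{-u(b'-b)}$ is finite. By (F3) and (3), the expected contribution of step 6 is at most
$$
C\,\mathbf 1\{\ell\ne\star\}\sum_{u<m}(1+u)^Me^{u(b-z_\ell)}\le C\,\mathbf 1\{\ell\ne\star\}\big(1+e^{m(b'-z_\ell)}\big).
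$$

*Rotation phase.* By (3), $\mathbb P\{\vartheta<\infty\}\le C(1+m)^Me^{-mz_\ell}$. Condition on the history up to a finite $\vartheta$.

The expected number of times $t\ge\vartheta$ in the cycle with $X_t\le M+m$ is at most $C$. If $X_t=M+m+u$ with $u\ge1$, then $t\ge\vartheta+u$. The last $u$ slots are then rotation slots with fewer than $M$ successes. By (F1), (F2) and the length bound, the expected number of such times is at most $C(1+u)^Me^{-u\bar z}$.

The conditional contribution of step 7 is thus at most
$$
Ce^{bm}\sum_{u\ge0}(1+u)^Me^{u(b-\bar z)}\le Ce^{bm}.
$$
Multiplying by $\mathbb P\{\vartheta<\infty\}$ gives at most $Ce^{m(b'-z_\ell)}$.

Finally, $m=\infty$ occurs only if $w_\ell=1$. The rotation then uses only $\ell$, so the cycle does not depend on $m$. Since $b'<\bar z=z_\ell$, we may let $m\to\infty$ in the bound. ∎

## Appendix B: Proof for Theorem 1

Since $b'<\bar z$, there is $\theta\in(0,1)$ such that
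$$
b'-z_k\le s(\bar z-z_k)\qquad\text{for all }k\text{ and all }s\in[\theta,1].\tag{4}
$$
For $n>K$, put $s_n=\max\{\theta,1-1/\gamma_n\}$ and $\varepsilon_n=\mathbb Ee^{s_n(G_n-\gamma_n)}$. Lemma 2 gives $\varepsilon_n\le C\gamma_n^{3K}e^{-\gamma_n}$. By the choice of $\gamma_n$,
$$
\sum_{n>K}e^{b'\sqrt{\gamma_n}}\,\varepsilon_n<\infty.\tag{5}
$$
Cycle $n$ is atypical with probability at most $\varepsilon_n$. Hence the total number $B$ of atypical cycles has finite mean.

A probe increments $N_p$, so each value of the pair $(p,N_p)$ occurs in at most one cycle.

### B.1 Slots with the lowest variation factor

Let $N_k(n)$ count the probes of $k$ in the first $n$ cycles, and fix $k\ne\star$. By Lemma 4, a probe of $k$ in a cycle $n>K$ that is not atypical has $N_k<\max\{\tau,\gamma_n/c_0\}$. Therefore
$$
N_k(n)\le1+B+\tau+\gamma_n/c_0\qquad(n>K).\tag{6}
$$

Fix $0<\delta<\Delta/4$. Let $n_0=\lceil(\log T)^2\rceil$ and
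$$
\mathcal E=\{B+\tau(\delta)\le\sqrt{\log T}\}.
$$
Then $\mathbb P(\mathcal E)\to1$, and (6) gives $\mathbb E[N_k(T);\mathcal E^c]=o(\log T)$.

Now work on $\mathcal E$, with $T$ large. Since $\tau\le\tau(\delta)$, (6) bounds the number of probes of each suboptimal channel in the first $n_0$ cycles by a deterministic $o(\log T)$. Hence $N_\star(n_0)\ge n_0/2\ge\tau(\delta)$.

Consider a probe of $k$ with $N_k\ge\tau(\delta)$, in a cycle $n\in(n_0,T]$ that is not atypical. By Lemma 4 the leader is $\star$, so $k\in\mathcal A$ and $W_k<\gamma_T$. Thus there are $q\le q'$ with
$$
N_\star\,\mathrm{kl}(\hat\mu_\star,q)<\gamma_T,\qquad N_k\,\mathrm{kl}(\hat\mu_k,q')<\gamma_T .
$$
By Pinsker's inequality, $|q-\hat\mu_\star|\le\sqrt{\gamma_T/n_0}\le\delta$. Hence $q'\ge\mu_\star-2\delta>\mu_k+\delta\ge\hat\mu_k$, and
$$
N_k<\frac{\gamma_T}{\mathrm{kl}(\mu_k+\delta,\mu_\star-2\delta)} .
$$
The other probes of $k$ number at most $N_k(n_0)+B+\tau(\delta)=o(\log T)$. Letting $T\to\infty$ and then $\delta\to0$, we obtain
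$$
\limsup_{T\to\infty}\frac{\mathbb EN_k(T)}{\log T}\le\frac1{\mathrm{kl}(\mu_k,\mu_\star)}.\tag{7}
$$

### B.2 Slots with a higher variation factor

We show that
$$
\sum_{n\ge1}\mathbb EJ_n<\infty.\tag{8}
$$
Apply Lemma 5 to each cycle. The first $K$ cycles contribute a constant. By Lemma 4, at most $B+K\tau$ later cycles have $\ell\ne\star$, and this number has finite mean. It remains to sum $e^{m(b'-z_\ell)}$ over the cycles $n>K$. There are four cases.

*Settled cycles.* If $w_\ell=1$, the term is zero. Otherwise, (4) and Lemma 3 give
$$
e^{m(b'-z_\ell)}\le Ce^{m^\circ(b'-z_\ell)}\le Ce^{s_nm^\circ(\bar z-z_\ell)}\le Ce^{s_n(G_n-\gamma_n)}.
$$
The expectations are summable by (5).

*Unsettled atypical cycles.* The term is at most $Ce^{b'\sqrt{\gamma_n}}$, and the case has probability at most $\varepsilon_n$. Again (5) applies.

*Unsettled cycles with $N_p<\tau$.* There are at most $K\tau$ of these. Their total is at most $CK\tau e^{b'\sqrt\tau}$. This has finite mean, because $\tau$ has an exponential tail.

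*All other cycles.* By Lemma 4, $\ell=\star$ and $\gamma_n>c_0N_p$. Since $c_0\le1$, we have $m\ge\sqrt{c_0N_p}$. The total is at most
$$
K\sum_{j\ge1}e^{-(z_\star-b')\sqrt{c_0j}}<\infty.
$$
This proves (8).

### B.3 Combining the two parts

At most $T$ cycles start in the first $T$ slots, and every term in Lemma 1 is nonnegative. Hence
$$
R(T)\le L_{\min}\sum_{k\ne\star}\Delta_k\,\mathbb EN_k(T)+\sum_{n\ge1}\mathbb EJ_n .
$$
The regret bound follows from (7) and (8).

For stability, apply Lemma 1 at a single time $t$. The probes contribute at most $\sum_u\lambda_u(x^\circ)=L_{\min}$. The other slots contribute at most $\sum_n\mathbb EJ_n$. Together with (F3) and (8), this bounds $\mathbb Ec_t$ uniformly in $t$. ∎

## Appendix C: Proofs of the Lower Bounds

Couple the policy with the oracle through i.i.d. uniform variables $U_t$, so that channel $k$ succeeds in slot $t$ when $U_t\le\mu_k$. Turning a failure into a success cannot increase any $x_i(t)$. Thus $c_t\ge c_t^\star$. For the same reason, the oracle's state increases stochastically with $t$ to its steady state.

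### C.1 Proof for Theorem 2

Let $L^{(r)}=\sum_{u\le r}\lambda_u$. By Lemma 1,
$$
R(T+r)\ge\sum_{t\le T}\mathbb E\big[\Delta_{a_t}L^{(r)}(x(t-1))\big]\ge L^{(r)}(x^\circ)\sum_{t\le T}\mathbb E\Delta_{a_t}.\tag{9}
$$
Since $f$ is nonconstant, $L^{(r)}(x^\circ)>0$ for large $r$. So, on every instance in $\mathcal M_w$, the expected number of suboptimal choices is $o(T^\alpha)$ for all $\alpha>0$.

We now use the change of measure of Lai and Robbins [1985]. Fix $k\ne\star$, and obtain $\mu'$ by raising $\mu_k$ to some $\mu_k'\in(\mu_\star,1)$. Then $\mu'\in\mathcal M_w$. Let $T_k$ count the uses of $k$ in the first $T$ slots, and let $E=\{T_k\le T/2\}$.

By Markov's inequality, $\mathbb P_\mu(E)\to1$ and $\mathbb P_{\mu'}(E)\le T^{-1+o(1)}$. The chain rule and data processing for relative entropy give
$$
\mathbb E_\mu[T_k]\,\mathrm{kl}(\mu_k,\mu_k')\ge\mathbb P_\mu(E)\log\frac1{\mathbb P_{\mu'}(E)}-\log2\ge(1-o(1))\log T .
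$$
Let $\mu_k'\downarrow\mu_\star$, substitute in (9), and let $r\to\infty$. This proves the first claim.

For the second, fix $d$ and take $t>d$ with $d_t>d$. Replace the outcomes of slots $t-d,\dots,t-1$ by those of the oracle, and all earlier outcomes by successes. The resulting state $\tilde x$ satisfies $\tilde x\le x(t-1)$. It is independent of $a_t$, and has the law of the oracle's state at time $d$. Hence
$$
\mathbb E\big[\Delta_{a_t}L^{(r)}(x(t-1))\big]\ge\mathbb E\Delta_{a_t}\cdot\mathbb EL^{(r)}(\tilde x).
$$
This holds for all but finitely many $t$. By monotone convergence, the last factor tends to $\bar L$ as $r,d\to\infty$. ∎

### C.2 Proof for Theorem 3

Run the policy while reporting every transmission as a failure. Let $n_k(t)$ be its number of uses of channel $k$ in the first $t$ slots. The expectation $\mathbb E_0$ for this experiment does not depend on $\mu$. Put $w^{(t)}=\mathbb E_0n(t)/t$, a probability vector.

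Let $O_t$ be the event that the first $t$ real transmissions fail. By Jensen's inequality,
$$
\mathbb P_\mu(O_t)=\mathbb E_0e^{-\langle n(t),z\rangle}\ge e^{-t\langle w^{(t)},z\rangle}.\tag{10}
$$
On $O_t$ we have $c_t\ge f(t)$. Taking $w$ to be any limit point of $w^{(t)}$ proves part 1.

In part 2, sufficiency is Theorem 1 with uniform $w$. For necessity, suppose that $\log\beta\ge K^{-1}\sum_kz_k$. Average (10) over all permutations of $\mu$ and apply Jensen's inequality again. The average of $\mathbb P(O_t)$ is at least $\beta^{-t}$. So the average of $\mathbb E[c_t;O_t]$ is bounded below by a positive constant for large $t$.

The variables $c_t^\star$ are stochastically dominated by the oracle's steady-state cost, which is integrable because $\beta(1-\mu_\star)<1$. Since $\mathbb P(O_t)\to0$, we get $\mathbb E[c_t^\star;O_t]\to0$. Finally,
$$
\mathbb Ec_t-\mathbb Ec_t^\star\ge\mathbb E[c_t-c_t^\star;O_t].
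$$
The regret averaged over permutations therefore grows at least linearly. It cannot be $o(T)$ for every permutation. ∎

## Appendix D: Performance Analysis of Standard Algorithms

We prove Theorem 4. Fix a channel $k$ and a large $t$, and put $r=\lceil t^{2/3}\rceil$. Consider the following script: the first $r$ uses of $k$ succeed, and every other transmission fails. Let $Y$ count the uses of channels other than $k$ when the policy is run on this script for $t$ slots. We first show that $\mathbb EY=o(t)$.

*Index rules.* After initialization, $\hat\mu_k\ge t^{-1/3}$, while $\hat\mu_j=0$ for $j\ne k$. Such a channel $j$ can be chosen only if $\sqrt{\alpha\log t/N_j}\ge t^{-1/3}$. Hence $Y\le K(1+\alpha t^{2/3}\log t)$.

*Thompson sampling.* Before each of the $t$ slots, the numbers $S$ and $F$ of successes and failures of channel $k$ satisfy $(S+1)/(S+F+1)\ge t^{-1/3}$. With $y=t^{-1/2}$, Markov's inequality gives
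$$
\mathbb P\{\mathrm{Beta}(S+1,F+1)\le y\}=\mathbb P\{\mathrm{Bin}(S+F+1,y)\ge S+1\}\le t^{-1/6}.
$$
A channel $j\ne k$ with $N_j\ge r$ draws a sample above $y$ with probability $(1-y)^{N_j+1}\le e^{-t^{1/6}}$. Therefore
$$
\mathbb EY\le Kr+t^{5/6}+Kte^{-t^{1/6}}=o(t).
$$

In either case, there is a deterministic integer $y_t=o(t)$ such that $Y\le y_t$ with probability at least $1/2$ on the script. So the probability that the real outcomes follow the script, with $Y\le y_t$, is at least
$$
\tfrac12\,\mu_k^{\,r}\,e^{-tz_k}\,e^{-y_tz_\star}=e^{-tz_k-o(t)}.
$$
On this event no delivery occurs after slot $r+y_t$. Thus $c_t\ge f(t-r-y_t)=e^{t\log\beta+o(t)}$. Choosing $k$ to be the worst channel completes the proof. ∎
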